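\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\clip}{clip}

\title{Directional Estimation for Spin Glasses\\ and its Applications to Tolerant Two-Sample Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that two unknown Ising models can be compared from about the square root of the number of samples needed to learn them, at every temperature. Given samples from Ising models $P$ and $Q$ on $n$ spins, with unknown graphs and unknown parameters, our polynomial-time algorithm distinguishes ${\rm KL}(P\|Q)+{\rm KL}(Q\|P)\le c\epsilon^2$ from $d_{\rm TV}(P,Q)\ge\epsilon$ using $(n/\epsilon^2)^{1+o(1)}$ samples. It requires only that the interaction matrices have bounded operator norm and that the local fields are rarely large. This covers all models of bounded width, as well as the Sherrington--Kirkpatrick spin glass at any fixed temperature. It is known that $\Omega(n/\epsilon^2)$ samples are necessary, even without tolerance and with $Q$ uniform. For Markov random fields with bounded potentials on a known graph of bounded degree, we obtain the optimal bound $O(\sqrt n/\epsilon^2)$.

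The main tool is an estimator of the $\Theta(n^2)$ parameters of an Ising model that has the parametric error $1/\sqrt m$ in each fixed direction as soon as the number of samples $m$ exceeds $n^{1+o(1)}$. No mixing or correlation decay is assumed.
\end{abstract}

\section{Introduction}\label{sec:intro}

An experimenter who records a population of neurons before and after a stimulus wants to know whether its joint behavior has changed. She has no trusted model of either state, and rarely enough data to fit one. She also does not expect the two states to agree exactly, so a useful test should ignore negligible changes. This paper asks how much data such a comparison needs when the variables interact strongly.

Formally, we have sample access to distributions $P,Q$ on $\Sigma^n$. Write $\delta$ for total variation distance and $D(P,Q)={\rm KL}(P\|Q)+{\rm KL}(Q\|P)$. In {\em two-sample testing} we must distinguish $P=Q$ from $\delta(P,Q)\ge\epsilon$ with error probability at most $1/3$. We study the harder, {\em tolerant} problem of distinguishing
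$$D(P,Q)\le c\epsilon^2\qquad\text{from}\qquad\delta(P,Q)\ge\epsilon,$$
where $c>0$ is an absolute constant. The easier problem in which $Q$ is given explicitly is {\em goodness-of-fit testing}.

Without structure, all of these problems need exponentially many samples. Daskalakis and Pan~\cite{DP17}, who call the two-sample problem identity testing, showed that $\tilde O(n/\epsilon^2)$ samples suffice for Bayesian networks on a common graph of bounded in-degree. Their proof localizes the square Hellinger distance onto one neighborhood. Canonne, Diakonikolas, Kane and Stewart~\cite{CDKS17} obtained $O(\sqrt n/\epsilon^2)$ for balanced networks on a known graph. Both arguments use the factorization of the distribution into small conditional probabilities.

Undirected models with many cycles have no such factorization. The basic example is the {\em Ising model}
$$P(x)\propto\exp\Big(\tfrac12x^\top Jx+h^\top x\Big),\qquad x\in\{\pm1\}^n,$$
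where $J$ is symmetric with zero diagonal. Daskalakis, Dikkala and Kamath~\cite{DDK18} began the study of testing these models. For the separation $D\ge\epsilon^2$, their general goodness-of-fit test uses $\tilde O((|E|^2J_{\max}^2+n^2h_{\max}^2)/\epsilon^4)$ samples, where $|E|$ is the number of edges. This is $\tilde O(n^2/\epsilon^4)$ for bounded degree and bounded parameters, and $\tilde O(n^3/\epsilon^4)$ for the Sherrington--Kirkpatrick (SK) model. Their lower bound is $\Omega(n/\epsilon^2)$. Improved tests are known for forests, for ferromagnets, and at high temperature~\cite{DDK18,GLP18,BBCSV19}. We show that their lower bound is essentially attained at every temperature, even when both models are unknown and the test must be tolerant.

\paragraph{Results and Techniques.} Suppose that the edges of both models lie in a known graph $G$, which is the complete graph if nothing is known. Let $N=n+2|E(G)|$. We can write $P(x)\propto e^{\ip{\theta^P}{\phi(x)}}$ and $Q(x)\propto e^{\ip{\theta^Q}{\phi(x)}}$ with $\phi(x)\in\R^N$ and $\|\phi(x)\|^2=O(N)$. Our target is $\sqrt N/\epsilon^2$ samples.

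One might compare the moments $\E_P\phi$ and $\E_Q\phi$ through a sum of squares. At low temperature, however, the coordinates of $\phi$ fluctuate together, and the variance of such a statistic can overwhelm the signal. One might instead compare the parameters. But in a low-temperature ferromagnet, an external field of size $1/n$ changes the distribution by a constant, while it moves $h$ by only $n^{-1/2}$ in Euclidean norm.

We use the two comparisons together, through the identity
$$D(P,Q)=\ip{\theta^P-\theta^Q}{\E_P\phi-\E_Q\phi},$$
which also underlies~\cite{SW12,DDK18}. If $P=Q$, the empirical moment difference of $m$ samples has length $O(\sqrt{N/m})$. Suppose that, from other samples, we can estimate $\theta^P-\theta^Q$ with error $O(1/\sqrt m)$ {\em in any one fixed direction}. Then the inner product is known to within $O(\sqrt N/m)$, which is the accuracy we need. To make the test tolerant, we first reweight the samples slightly so that their moments nearly agree, in the manner of the balancing weights of~\cite{Zub15}.

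The difficulty is to find such an estimator. Each spin follows a logistic regression on its neighbors~\cite{Bes75}. On the complete graph, each of these regressions has $n$ covariates and barely more than $n$ observations. Maximum likelihood is substantially biased in this regime~\cite{SC19}, and the biases of the $n$ regressions can add up. Since both models are unknown, there is also no null parameter to expand around.

We remove the bias by a recursion of Newton steps. In each step, the powers of the unknown error in the Taylor remainder are replaced by products of independent estimates, which come from recursive calls. Products of independent estimates are a known device for bias reduction~\cite{RLTV08,KL23}. What we add is a way to make the recursion converge from an arbitrarily correlated design with no warm start, and a proof that the errors of different spins are nearly orthogonal. The latter builds on a variance calculation in the style of Chatterjee~\cite{Cha07}.

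Our results are as follows. All tests run in polynomial time, are tolerant, and remain valid with Hellinger distance in place of total variation.
\begin{itemize}
\item Suppose that both models have $\|J\|_{\rm op}\le\beta$, and that their local fields $|h_u+(Jx)_u|$ rarely exceed $B$. If $G$ has degrees less than $d$, then
$$(\beta e^B)^{O(1)}\Big(\frac{\sqrt N}{\epsilon^2}+d\,n^{o(1)}\Big)$$
samples suffice. See Theorem~\ref{thm:main}, and Theorem~\ref{thm:estimate} for the estimator.
\item For models of bounded width on unknown graphs, this is $O(n/\epsilon^2)+n^{1+o(1)}$. For SK models at any fixed temperature, whose width is of order $\sqrt n$, it is $(n/\epsilon^2)^{1+o(1)}$. See Corollaries~\ref{cor:width} and~\ref{cor:sk}.
\item For Markov random fields on a known graph of bounded degree, over any fixed alphabet and with bounded potentials of any order, $O(\sqrt n/\epsilon^2)$ samples suffice. This is optimal up to constant factors. See Theorem~\ref{thm:mrf}.
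\end{itemize}
We do not know whether the factor $n^{o(1)}$ can be removed, and we have not optimized the dependence on $\beta$ and $B$. Running times count arithmetic operations on real numbers.

\paragraph{Learning vs Testing.} Learning an Ising model on $G$ to total variation distance $\epsilon$ takes $\Theta(N/\epsilon^2)$ samples, and the lower bound already holds at high temperature~\cite{DMR20}. With an unknown graph this is $\Theta(n^2/\epsilon^2)$. Our tests therefore succeed with far fewer samples than it takes to learn either model. Chandrasekaran and Klivans~\cite{CK25} showed that the SK model can be learned in polynomial time at low temperature. We borrow their observation that its local fields are typically small.

\paragraph{Roadmap.} Section~\ref{sec:reduction} reduces tolerant testing to estimation in fixed directions, for any exponential family. Section~\ref{sec:estimation} constructs the estimator for Ising models. Section~\ref{sec:testing} derives the testing results.

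\section{Testing Using Directional Estimates}\label{sec:reduction}

The square Hellinger distance is $H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$. Since $\delta\le\sqrt2H$, it is enough to detect pairs that are far in Hellinger distance. Throughout, $\|\cdot\|$ is the Euclidean norm and $\epsilon\in(0,1)$.

\begin{definition}[\textbf{Directional Error}]
A random vector $\hat\theta$ estimates $\theta$ with {\em directional error} $\sigma$ if, for every fixed vector $\mu$,
$$\Pr\big[\,|\ip{\hat\theta-\theta}{\mu}|>\sigma\|\mu\|\,\big]\le1/20.$$
\end{definition}

The Euclidean error of such an estimate can be as large as $\sigma\sqrt N$, so it need not define a distribution close to the true one.

\begin{theorem}[\textbf{Reduction}]\label{thm:reduction}
There is an absolute constant $C_1$ with the following property. Let $\phi$ be a known vector-valued map on a finite set, with $\|\phi(x)\|^2\le F$ for all $x$. Let $P\propto e^{\ip{\theta^P}{\phi}}$ and $Q\propto e^{\ip{\theta^Q}{\phi}}$, and suppose that we hold estimates $\hat\theta^P,\hat\theta^Q$ with directional error $\sigma$. If
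$$m\ge C_1/\epsilon^2\qquad\text{and}\qquad\sigma\sqrt{F/m}\le\epsilon^2/C_1,$$
then, from $m$ fresh samples from each distribution and in polynomial time, we can distinguish $D(P,Q)\le\epsilon^2/C_1$ from $H^2(P,Q)\ge\epsilon^2$ with error probability at most $1/3$.
\end{theorem}

\begin{proof}
For $i=1,\dots,m$, draw a uniform label $y_i\in\{\pm1\}$. Draw $x_i$ from $P$ if $y_i=1$, and from $Q$ otherwise. Let $f=\frac12\ln(P/Q)$ and $g=\tanh f=(P-Q)/(P+Q)$, and write $f_i=f(x_i)$, $g_i=g(x_i)$ and $t_i=y_if_i$. Then $\E[y_i\mid x_i]=g_i$, $\E e^{-t_i}=1-H^2$ and $\E e^{-2t_i}=1$. Hence
\begin{equation}\label{eq:moments}
\E t_i=\E[f_ig_i]=D/4,\qquad\E[1-e^{-t_i}]=H^2,\qquad\E[(1-e^{-t_i})^2]=2H^2.
\end{equation}
In particular $H^2\le D/4$.

For $r\in[0,2]^m$ let $\mu(r)=\frac1m\sum_ir_iy_i\phi(x_i)$. Call $r$ {\em admissible} if
$$\sum_ir_iy_i=0,\qquad\frac1m\sum_i(r_i-1)^2\le\frac{\epsilon^2}{20},\qquad\|\mu(r)\|\le20\sqrt{F/m}.$$
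These constraints are convex, and the analysis leaves enough slack to solve the two inequalities only approximately. The test looks for an admissible $r$, using only the labeled samples, and returns ``far'' if there is none. Otherwise it returns ``close'' if and only if
$$\hat A:=\tfrac12\ip{\hat\theta^P-\hat\theta^Q}{\mu(r)}\le\epsilon^2/4.$$
The function $f-\frac12\ip{\theta^P-\theta^Q}{\phi}$ is constant, and $\sum_ir_iy_i=0$. So
$$A:=\tfrac12\ip{\theta^P-\theta^Q}{\mu(r)}=\frac1m\sum_ir_it_i.$$
The vector $\mu(r)$ is independent of the estimates. Thus, except with probability $1/10$, we have $|\hat A-A|\le\sigma\|\mu(r)\|\le\epsilon^2/20$.

Suppose that $H^2\ge\epsilon^2$. For $r\ge0$, minimizing over $t$ gives $rt+e^{-t}\ge r-r\ln r\ge1-(r-1)^2$. So every admissible $r$ has
$$A\ge\frac1m\sum_i(1-e^{-t_i})-\frac{\epsilon^2}{20}.$$
By~\eqref{eq:moments} and Chebyshev's inequality, the average is at least $H^2/2$ except with probability $8/(m\epsilon^2)$. In that case $\hat A\ge0.4\epsilon^2$, and the test returns ``far''.

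Now suppose that $D\le\epsilon^2/C_1$. We first exhibit admissible weights. Let $r_i^0=1-y_ig_i$, so that $r_i^0y_i=y_i-g_i$ has mean zero and variance at most $1$ given $x_i$. Also $\E g_i^2\le D/4$. By Markov's inequality, with probability at least $0.97$,
$$\frac1m\sum_ig_i^2\le25D,\qquad\Big|\sum_ir_i^0y_i\Big|\le10\sqrt m,\qquad\|\mu(r^0)\|\le10\sqrt{F/m}.$$
The total weight is then at least $m/2$, so the heavier label class has weight at least $m/4$. Scale down the weights in that class until the two classes balance. This changes each weight by at most $80/\sqrt m$, and removes at most $10\sqrt m$ weight in total. The resulting $r$ has $\|\mu(r)\|\le20\sqrt{F/m}$ and $\frac1m\sum_i(r_i-1)^2\le50D+12800/m$. It is admissible when $C_1$ is large.

It remains to bound $A$ for whichever admissible $r$ the test finds. Since $|r_i-1|\le1$,
$$|r_i-1||f_i|\le(r_i-1)^2+\min(f_i^2,|f_i|)\le(r_i-1)^2+2f_ig_i.$$
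Therefore $A\le\epsilon^2/20+U$, where
$$U=\Big|\frac1m\sum_i(1-e^{-t_i})\Big|+\frac1m\sum_i(t_i-1+e^{-t_i})+\frac2m\sum_if_ig_i.$$
The variable $U$ is nonnegative and does not depend on $r$. By~\eqref{eq:moments}, $\E U\le D+\sqrt{D/m}\le2\epsilon^2/C_1$. So $U\le\epsilon^2/10$ except with probability $20/C_1$. In that case $\hat A\le\epsilon^2/5$, and the test returns ``close''.
\end{proof}

\section{Directional Estimates For Ising Models}\label{sec:estimation}

Let $P$ be an Ising model whose edges lie in a known graph $G$ on $n\ge3$ nodes. Let $d_u=1+\deg_G(u)$, $d=\max_ud_u$ and $N=\sum_ud_u$. With $v$ ranging over the neighbors of $u$, define the following vectors in $\R^{d_u}$:
$$z_u(x)=\big(\sqrt{d_u},(x_v)_v\big),\qquad\theta_u=\big(h_u/\sqrt{d_u},(J_{uv})_v\big),\qquad\phi_u(x)=x_u\big(\sqrt{d_u},(x_v/2)_v\big).$$
Concatenating over $u$ gives $P(x)\propto e^{\ip{\theta}{\phi(x)}}$ with $\|\phi(x)\|^2\le2N$. The {\em local field} at $u$ is $b_u(x)=\ip{\theta_u}{z_u(x)}$. Given the other spins, $x_u$ has mean $\tanh b_u$ and variance $S_u=\sech^2b_u$. We call $\zeta_u=x_u-\tanh b_u$ the {\em residual}.

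\begin{definition}[\textbf{Regular Model}]
For $\beta,B\ge1$, the model is {\em $(\beta,B,\tau)$-regular} if $\|J\|_{\rm op}\le\beta$ and $\Pr_{x\sim P}[\max_u|b_u(x)|>B]\le\tau$. We write $\Gamma=\beta e^B$. Algorithms are given $\beta$ and $B$.
\end{definition}

The goal of this section is the following theorem.

\begin{theorem}[\textbf{Directional Estimation}]\label{thm:estimate}
There is an absolute constant $C_0$ with the following property. Suppose that
$$m\ge d\,\Gamma^{C_0}\exp\big(C_0\sqrt{\ln n\ln\ln n}\big)$$
and that $P$ is $(\beta,B,\frac1{200m})$-regular. Then, from $2m$ samples and in time ${\rm poly}(n,m)$, we can estimate $\theta$ with directional error $\Gamma^{O(1)}/\sqrt m$.
\end{theorem}

We fix the parameters
\begin{gather*}
\rho=m/d,\qquad m_0=\lceil d\rho^{3/4}\rceil,\qquad\eta=\rho^{-1/4},\qquad L=\ln(nm),\qquad K=\lceil24L/\ln\rho\rceil,\\
\iota=\eta^{K/2}\le(nm)^{-3},\qquad W=e^{2B+4},\qquad\alpha=1/(18W^3),\qquad T=\lceil300W^4L\rceil.
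\end{gather*}
The symbol $\Lambda$ stands for any quantity bounded by $(\Gamma L)^{O(1)}K^{O(K)}$. Since $L\le2\ln n+\ln\rho$, we have $K\le25+48\ln n/\ln\rho$, and so $K\ln K=O(\sqrt{\ln n\ln\ln n})$. By taking $C_0$ large, we may therefore assume that each of the finitely many such quantities below satisfies
\begin{equation}\label{eq:small}
\Lambda\le\rho^{1/100}.
\end{equation}
No implicit constant depends on $C_0$.

\paragraph{Two facts about the model.} Although the spins may be strongly correlated, the residuals are nearly orthogonal. Let $x^k$ be $x$ with spin $k$ flipped, and let $\partial_kF(x)=\frac12x_k(F(x)-F(x^k))$.

\begin{lemma}[\textbf{Residuals}]\label{lem:residual}
Consider any Ising model with $\|J\|_{\rm op}\le\beta$, where $\beta\ge1$. For each spin $k$, let $c_k(x)$ be a function that does not depend on $x_k$. Then
$$\E\Big(\sum_kc_k\zeta_k\Big)^2\le5\beta^2\,\E\sum_kc_k^2+3\,\E\sum_{k,l}(\partial_lc_k)^2.$$
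\end{lemma}

\begin{proof}
Conditioning on the other spins gives $\E[\zeta_kF]=\E[S_k\partial_kF]$ for every $F$. For $k\ne l$, we apply this at $k$, use the product rule, and then apply it at $l$:
\begin{align*}
\E[c_k\zeta_kc_l\zeta_l]&=\E[S_kc_k\,\zeta_l\,\partial_kc_l]+\E[S_kc_k\,(\partial_k\zeta_l)\,c_l(x^k)]\\
&=\E[S_l\,(\partial_kc_l)\,\partial_l(S_kc_k)]+\E[S_kc_k\,(\partial_k\zeta_l)(c_l-2x_k\partial_kc_l)].
\end{align*}
The first two derivatives of $\tanh$ are bounded by $1$. Hence
$$|\partial_l(S_kc_k)|\le|\partial_lc_k|+|J_{kl}c_k|,\qquad|\partial_k\zeta_l|\le|J_{kl}|,\qquad|\partial_k\zeta_l+J_{kl}S_l|\le J_{kl}^2.$$
So the $(k,l)$ term is at most the expectation of
$$-J_{kl}(S_kc_k)(S_lc_l)+J_{kl}^2|c_kc_l|+3|J_{kl}c_k||\partial_kc_l|+|\partial_kc_l||\partial_lc_k|.$$
Let $X^2=\sum_kc_k^2$ and $Y^2=\sum_{k,l}(\partial_lc_k)^2$. As $\|J\|_{\rm op}\le\beta$ and $\sum_lJ_{kl}^2\le\beta^2$, these expressions sum to at most $(\beta+\beta^2)X^2+3\beta XY+Y^2$. The diagonal terms contribute at most $\E X^2$.
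\end{proof}

Let $V_u=\E[z_uz_u^\top]$. For vectors in the $u$-th block we write $|s|^2=s^\top V_us$ and $|\mu|_*^2=\mu^\top V_u^{-1}\mu$. For a concatenated vector, $|\mu|_*^2=\sum_u|\mu_u|_*^2$. Given a batch of $m'$ samples, let $Z_u$ be the matrix whose rows are the vectors $z_u(x)$. The batch is {\em accurate} for $u$ if
$$(1-\eta)V_u\preceq Z_u^\top Z_u/m'\preceq(1+\eta)V_u.$$

\begin{lemma}[\textbf{Design}]\label{lem:design}
We have $V_u\succeq\Gamma^{-O(1)}I$, and $|z_u(x)|_*^2\le\Gamma^{O(1)}d$ for all $x$. A batch of size $m'\ge m_0$ is accurate for $u$ except with probability $(nm)^{-10}$.
\end{lemma}

\begin{proof}
Let $\ell=\sqrt{d_u}\,s_0+\sum_vs_vx_v$, and let $s=(s_v)_v$. Regularity gives $\E S_v\ge e^{-2B}/2$. By Cauchy--Schwarz and Lemma~\ref{lem:residual},
$$\tfrac12e^{-2B}\|s\|^2\le\sum_vs_v^2\,\E S_v=\E\Big[\ell\sum_vs_v\zeta_v\Big]\le\sqrt5\,\beta\|s\|\sqrt{\E\ell^2}.$$
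Also $|\E\ell|\ge\sqrt{d_u}(|s_0|-\|s\|)$, so $|s_0|\le\|s\|+\sqrt{\E\ell^2}$. This proves the first claim. The second follows from $\|z_u\|^2\le2d$.

The matrix Chernoff bound~\cite{Tro12} states that, for $m'$ independent isotropic vectors in $\R^d$ of squared length at most $R$, the empirical second moment matrix is within $\eta$ of $I$ in operator norm except with probability $2d\,e^{-\eta^2m'/(3R)}$. We apply it to $V_u^{-1/2}z_u$. The exponent is at least $\rho^{1/4}/\Lambda\ge20L$ by~\eqref{eq:small}.
\end{proof}

\paragraph{The estimator.} For real $a$, expand
\begin{equation}\label{eq:taylor}
\cosh^2a\,\big(\tanh(a+e)-\tanh a\big)=\frac{\tanh e}{1+\tanh a\tanh e}=e+\sum_{j\ge2}\lambda_j(a)e^j.
\end{equation}
For complex $|e|\le1/2$ we have $|\tanh e|\le\tan(1/2)<0.55$. So this function is bounded by $2$ on that disc, and $|\lambda_j(a)|\le2^{j+1}$. Define the multilinear polynomial
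$$R_a(e_1,\dots,e_K)=\sum_{j=2}^K\lambda_j(a)\,e_1e_2\cdots e_j.$$
Let $\clip_r$ denote the projection onto $[-r,r]$. The following procedure takes a {\em pilot} $\tilde\theta\in\R^N$ and a level $k$.

\begin{quote}
$\textsc{Debias}(\tilde\theta,k)$: If $k=0$, return $\tilde\theta$. Otherwise:
\begin{enumerate}
\item Call $\textsc{Debias}(\tilde\theta,k-1)$ independently $K$ times, obtaining $\theta^{(1)},\dots,\theta^{(K)}$.
\item Draw a fresh batch of $m_0$ samples. For each node $u$ and each sample $x$, with $z=z_u(x)$, set
\begin{gather*}
a=\clip_{B+1}\ip{\tilde\theta_u}{z},\qquad w=\cosh^2a,\qquad e_l=\clip_{2\eta}\ip{\theta_u^{(l)}-\tilde\theta_u}{z},\\
Y=a+w(x_u-\tanh a)-R_a(e_1,\dots,e_K).
\end{gather*}
\item For each $u$, return the least squares coefficients $(Z_u^\top Z_u)^{-1}Z_u^\top Y$, or $0$ if the matrix is singular.
\end{enumerate}
\end{quote}
The estimator starts from $\tilde\theta^0=0$. In rounds $t=0,\dots,T-1$ it sets
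$$\tilde\theta^{t+1}=(1-\alpha)\tilde\theta^t+\alpha\,\textsc{Debias}(\tilde\theta^t,K).$$
In round $T$ it outputs $\hat\theta=\textsc{Debias}(\tilde\theta^T,K)$, using a batch of size $m$ instead of $m_0$ in the top call. It draws at most $m+(T+1)K^Km_0\le2m$ samples by~\eqref{eq:small}, and it runs in polynomial time.

\paragraph{Noise and drift.} To analyze one round, fix the pilot and a {\em reference} vector $\bar\theta$. The reference appears only in the analysis. We write the output of every call as
$$\bar\theta+\xi+s,$$
where the {\em noise} $\xi$ is defined next, and the {\em drift} $s$ is whatever remains.

At level $0$, let $\xi=0$. At a higher level, let $\xi^{(1)},\dots,\xi^{(K)}$ be the noises of the recursive calls. Let $\mathcal L_u$ be the least squares map $(Z_u^\top Z_u)^{-1}Z_u^\top$ if $\frac12V_u\preceq Z_u^\top Z_u/m'\preceq2V_u$, and zero otherwise; here $m'$ is the size of the batch. For each sample put $\bar e=\clip_\eta\ip{\bar\theta_u-\tilde\theta_u}{z}$, and define
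\begin{equation}\label{eq:noise}
\xi_u=\mathcal L_u\Big[w\zeta_u-R_a\big(\bar e+\ip{\xi_u^{(1)}}{z},\dots,\bar e+\ip{\xi_u^{(K)}}{z}\big)+R_a(\bar e,\dots,\bar e)\Big].
\end{equation}
The bracket is a vector with one entry per sample. We show that the noise is small in each fixed direction, and that the drift points from $\bar\theta$ toward $\theta$.

\begin{lemma}[\textbf{Noise}]\label{lem:noise}
Fix any pilot and reference, and let $p=10L$. The noise of a call with batch size $m'\in\{m_0,m\}$ satisfies the following.
\begin{enumerate}
\item[(a)] For every $u$ and every fixed $\mu_u$, we have $\|\ip{\mu_u}{\xi_u}\|_{L^p}\le O(W\sqrt p)\,|\mu_u|_*/\sqrt{m_0}$. In particular, $\|\ip{\xi_u}{z_u(x)}\|_{L^p}\le\eta/10$ for every fixed $x$.
\item[(b)] If $\|\tilde\theta_u-\theta_u\|\le1$ for all $u$, then $\|\ip{\mu}{\xi}\|_{L^2}\le\Gamma^{O(1)}|\mu|_*/\sqrt{m'}$ for every fixed $\mu\in\R^N$.
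\end{enumerate}
\end{lemma}

\begin{proof}
The second claim in (a) follows from the first, since Lemma~\ref{lem:design} gives the bound $\Lambda\rho^{-3/8}\le\eta/10$. We prove the rest by induction on the level. In part (a), we regard $\mu$ as supported on a single block.

Index the samples of the batch by $i$, and let $c_u=\mathcal L_u^\top\mu_u\in\R^{m'}$. Then $\|c_u\|^2\le2|\mu_u|_*^2/m'$ always. We change the arguments of $R_a$ in~\eqref{eq:noise} one at a time. By multilinearity,
\begin{equation}\label{eq:split}
\ip{\mu}{\xi}=\sum_{i,u}c_{iu}w_{iu}\zeta_{iu}-\sum_{l=1}^K\ip{\mu^{(l)}}{\xi^{(l)}},\qquad\mu_u^{(l)}=\sum_ic_{iu}\,g_{iu}^{(l)}\,z_{iu},
\end{equation}
where, for each sample and node,
$$g^{(l)}=\sum_{j=\max(2,l)}^K\lambda_j(a)\,\bar e^{\,j-l}\prod_{l'<l}\big(\bar e+\ip{\xi_u^{(l')}}{z}\big).$$
We call the first sum in~\eqref{eq:split} the fresh term, and the second the inherited term.

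\smallskip{\em The inherited term.} Condition on the batch. The factors in the product are independent, and each has $L^p$ norm at most $2\eta$ by induction. So $\|g^{(l)}_{iu}\|_{L^p}\le\sum_{j\ge2}2^{j+1}(2\eta)^{j-1}=O(\eta)$. Whenever $c_u\ne0$ we have $Z_u^\top Z_u\preceq2m'V_u$, and hence
$$|\mu^{(l)}|_*^2\le2m'\sum_{i,u}c_{iu}^2\big(g_{iu}^{(l)}\big)^2.$$
By the triangle inequality in $L^{p/2}$, the $L^p$ norm of $|\mu^{(l)}|_*$ is $O(\eta)|\mu|_*$.

The vector $\mu^{(l)}$ depends only on the batch and on the recursive calls before the $l$-th. It is therefore independent of $\xi^{(l)}$, and we may apply the inductive bound conditionally on it. In both (a) and (b), the inherited term is thus at most $O(K\eta)$ times the claimed bound for batch size $m_0$. Since $K\eta\sqrt{m/m_0}\le K\rho^{-1/8}$, this is at most half of the claimed bound for batch size $m'$. It remains to bound the fresh term.

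\smallskip{\em The fresh term in (a).} Condition on all spins other than $u$ throughout the batch. This fixes $c_u$ and the weights $w_{iu}\le W$. The residuals $\zeta_{iu}$ are then independent, centered and bounded by $2$. Hoeffding's inequality bounds the $L^p$ norm by $O(W\sqrt p)\|c_u\|$.

\smallskip{\em The fresh term in (b).} The batch is itself an Ising model, with spins indexed by pairs $(i,u)$. Its interaction matrix is block diagonal, with operator norm at most $\beta$. The coefficient $c_{iu}w_{iu}$ does not depend on spin $(i,u)$, so Lemma~\ref{lem:residual} applies. The function $\cosh^2(\clip_{B+1}(\cdot))$ is $W$-Lipschitz, so for a neighbor $v$ of $u$,
$$|\partial_{jv}(c_{iu}w_{iu})|\le W|\partial_{jv}c_{iu}|+\mathbf 1_{j=i}\,W|c_{iu}||\tilde\theta_{uv}|.$$
All other derivatives vanish, and $\sum_v\tilde\theta_{uv}^2\le(\beta+1)^2$. It therefore suffices to show that, for each $u$,
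\begin{equation}\label{eq:sens}
\E\sum_{j,v}\|\partial_{jv}c_u\|^2\le\Gamma^{O(1)}|\mu_u|_*^2/m'.
\end{equation}
The sum never exceeds $2d|\mu_u|_*^2$. By Lemma~\ref{lem:design}, inaccurate batches thus contribute at most $|\mu_u|_*^2/m'$ to the expectation.

Consider an accurate batch, and drop the index $u$. Flipping spin $(j,v)$ changes $Z$ to $Z'=Z+\kappa\,\mathbf e_j\mathbf e_v^\top$, where $\kappa=\pm2$. Let $M=Z^\top Z$ and $M'=Z'^\top Z'$. Since $|z|_*^2/m'\le\eta$ for every possible row $z$, both $M/m'$ and $M'/m'$ lie between $V/2$ and $2V$. So $c=Z\psi$ with $\psi=M^{-1}\mu$, and $c'=Z'M'^{-1}\mu$. Let $\Pi'$ be the orthogonal projection onto the column space of $Z'$. From $Z'^\top c=\mu+\kappa c_j\mathbf e_v$ and $c=Z'\psi-\kappa\psi_v\mathbf e_j$ we get
$$\Pi'c=c'+\kappa c_jZ'M'^{-1}\mathbf e_v,\qquad(I-\Pi')c=-\kappa\psi_v(I-\Pi')\mathbf e_j.$$
Hence $\|\partial_{jv}c\|^2=\frac14\|c-c'\|^2\le c_j^2\|M'^{-1}\|_{\rm op}+\psi_v^2$. By Lemma~\ref{lem:design}, both $M^{-1}$ and $M'^{-1}$ have norm at most $\Gamma^{O(1)}/m'$. Also $\|\psi\|^2\le\|M^{-1}\|_{\rm op}\|c\|^2$. Summing over $j$ and $v$ gives $\Gamma^{O(1)}(d/m'+1)\|c\|^2$, which proves~\eqref{eq:sens}.
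\end{proof}

Call a run of $\textsc{Debias}(\tilde\theta,K)$ {\em clean} for the reference $\bar\theta$ if the following holds in each of its calls of positive level, for every node $u$. The batch is accurate for $u$, and each of its samples $x$ satisfies
$$|b_u(x)|\le B,\qquad|\ip{\bar\theta_u-\tilde\theta_u}{z_u(x)}|\le\eta,\qquad|\ip{\xi_u^{(l)}}{z_u(x)}|\le\eta\ \text{ for all }l.$$

\begin{lemma}[\textbf{Drift}]\label{lem:drift}
Let $s$ be the drift of the top call in a clean run. For each $u$, with $\nu=\theta_u-\bar\theta_u$,
$$|s_u|\le3W|\nu|+3\iota\qquad\text{and}\qquad|\nu-\alpha s_u|\le\Big(1-\frac{\alpha}{4W}\Big)|\nu|+3\alpha\iota.$$
\end{lemma}

\begin{proof}
Fix $u$, a call of positive level, and a sample in its batch. Let $b,\bar b,\tilde b$ be the inner products of $z$ with $\theta_u,\bar\theta_u,\tilde\theta_u$. As the run is clean, $\bar e=\bar b-\tilde b$. So $e_l$ is obtained by clipping $\bar e+\ip{\xi_u^{(l)}}{z}+\ip{s_u^{(l)}}{z}$, where the first two terms have their sum in $[-2\eta,2\eta]$. It follows that
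$$\big|e_l-\bar e-\ip{\xi_u^{(l)}}{z}\big|\le\big|\ip{s_u^{(l)}}{z}\big|.$$
Each partial derivative of $R_a$ is $O(\eta)$ on $[-2\eta,2\eta]^K$. Moreover, with $b'=a+\bar e$, the expansion~\eqref{eq:taylor} gives
$$R_a(\bar e,\dots,\bar e)=w(\tanh b'-\tanh a)-\bar e+O\big((2\eta)^{K+1}\big).$$
Substituting $x_u=\tanh b+\zeta_u$, we find that $Y$ minus the bracket in~\eqref{eq:noise} equals
\begin{equation}\label{eq:response}
b'+w(\tanh b-\tanh b')+O\Big(\eta\sum_l|\ip{s_u^{(l)}}{z}|+(2\eta)^{K+1}\Big).
\end{equation}

The number $b'$ lies between $\bar b$ and $b$. Indeed, if $|\tilde b|\le B+1$ then $b'=\bar b$. If $\tilde b>B+1$ then $b\le B\le b'\le\bar b$, and the remaining case is symmetric. By the mean value theorem, $w(\tanh b-\tanh b')$ equals $b-b'$ times a factor in $[1/W,W]$. So the main term of~\eqref{eq:response} is
$$\bar b+\gamma\,(b-\bar b)=\ip{\bar\theta_u}{z}+\gamma\ip{\nu}{z},$$
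for some $\gamma\in[1/W,W]$ that depends on the sample.

Least squares reproduces linear functions exactly. Thus $s_u$ is the sum of $q=\mathcal L_u[\gamma\ip{\nu}{z}]$ and the image under $\mathcal L_u$ of the error term in~\eqref{eq:response}. Least squares also contracts the empirical norm, and the batch is accurate. By~\eqref{eq:small}, we get
\begin{equation}\label{eq:rec}
|q|\le2W|\nu|,\qquad|s_u-q|\le\sqrt\eta\,\max_l|s_u^{(l)}|+\iota.
\end{equation}
The normal equations give $\nu^\top Z_u^\top Z_uq=\sum_i\gamma_i\ip{\nu}{z_i}^2$. Using accuracy again,
$$\nu^\top V_uq\ge\frac{1-\eta}{W}|\nu|^2-\eta|\nu||q|\ge\frac3{4W}|\nu|^2.$$

At level $0$ the drift is $\tilde\theta_u-\bar\theta_u$. Its inner product with $z$ is at most $\eta$ in absolute value throughout an accurate batch, so its norm $|\cdot|$ is at most $1$. Iterating~\eqref{eq:rec}, every drift at level $K-1$ has norm at most $4W|\nu|+2\iota+\eta^{(K-1)/2}$. At the top call, therefore,
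$$|s_u-q|\le4W\sqrt\eta\,|\nu|+3\iota\le\frac{|\nu|}{4W}+3\iota.$$
So $s_u$ is within $3\iota$ of a vector $q'$ with $|q'|\le3W|\nu|$ and $\nu^\top V_uq'\ge|\nu|^2/(2W)$. Finally,
$$|\nu-\alpha q'|^2\le\Big(1-\frac\alpha W+9\alpha^2W^2\Big)|\nu|^2=\Big(1-\frac{\alpha}{2W}\Big)|\nu|^2,$$
and both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:estimate}]
We choose the references as follows. Let $\bar\theta^0=0$. In round $t<T$, use the reference $\bar\theta^t$, let $\xi^t$ and $s^t$ be the noise and drift of the top call, and set $\bar\theta^{t+1}=\bar\theta^t+\alpha s^t$. In round $T$, use the true parameter $\theta$ as the reference. The pilot and the reference of a round are determined by the earlier rounds, so Lemma~\ref{lem:noise} applies conditionally on those rounds.

By construction,
$$\tilde\theta^{t+1}-\bar\theta^{t+1}=(1-\alpha)(\tilde\theta^t-\bar\theta^t)+\alpha\xi^t.$$
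Lemma~\ref{lem:noise}(a) and the triangle inequality give $\|\ip{\tilde\theta_u^t-\bar\theta_u^t}{z_u(x)}\|_{L^p}\le\eta/10$ for all $t\le T$, all $u$ and every fixed $x$.

Let $\mathcal G$ be the event that the following holds for every round $t\le T$, every call of positive level in it, and every $u$. The batch is accurate for $u$, and each of its samples satisfies
$$|b_u(x)|\le B,\qquad|\ip{\tilde\theta_u^t-\bar\theta_u^t}{z_u(x)}|\le\eta/2,\qquad|\ip{\xi_u^{(l)}}{z_u(x)}|\le\eta\ \text{ for all }l.$$
A batch is independent of the earlier rounds and of its own recursive calls. By Markov's inequality, each instance of the last two conditions fails with probability at most $5^{-p}\le(nm)^{-10}$. The same bound holds for accuracy. The first condition fails for some sample with probability at most $1/100$. A union bound gives $\Pr[\mathcal G]\ge0.98$.

Suppose that $\mathcal G$ holds. Then all rounds $t<T$ are clean. Also $|\theta_u|\le2B$, since $|b_u|\le B$ throughout an accurate batch. Lemma~\ref{lem:drift} gives
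$$|\theta_u-\bar\theta_u^T|\le2B\,e^{-\alpha T/(4W)}+12W\iota\le(nm)^{-2}.$$
By Lemma~\ref{lem:design}, $|\ip{\theta_u-\bar\theta_u^T}{z_u(x)}|\le\eta/2$ for every $x$. Hence round $T$ is clean for the reference $\theta$. This has two consequences. First, accuracy and Lemma~\ref{lem:design} give $\|\tilde\theta_u^T-\theta_u\|\le\Lambda\eta\le1$ for all $u$. Second, Lemma~\ref{lem:drift} with $\nu=0$ gives $\hat\theta=\theta+\xi+s$, where $\|s\|\le\Lambda\sqrt n\,\iota\le1/\sqrt m$.

Let $\mathcal A$ be the event that $\|\tilde\theta_u^T-\theta_u\|\le1$ for all $u$. It contains $\mathcal G$, and it is determined before round $T$. By Lemmas~\ref{lem:noise}(b) and~\ref{lem:design}, for every fixed $\mu$,
$$\E\big[\ip{\hat\theta-\theta}{\mu}^2\,\mathbf 1_{\mathcal G}\big]\le2\,\E\big[\ip{\xi}{\mu}^2\,\mathbf 1_{\mathcal A}\big]+\frac{2\|\mu\|^2}{m}\le\frac{\Gamma^{O(1)}\|\mu\|^2}{m}.$$
The theorem follows from Markov's inequality.
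\end{proof}

\section{Applications to Two-Sample Testing}\label{sec:testing}

We now combine the two tools. Let $c=1/C_1$. To {\em test $P$ and $Q$ at accuracy $\epsilon$} means to distinguish $D(P,Q)\le c\epsilon^2$ from $H^2(P,Q)\ge\epsilon^2$, in polynomial time and with error probability at most $1/3$. In particular, such a test distinguishes $P=Q$ from $\delta(P,Q)\ge\sqrt2\,\epsilon$.

For optimality we refer to two lower bounds of~\cite{DDK18}, in the total variation form also used in~\cite{DP17}. For $\epsilon$ below an absolute constant, distinguishing the uniform distribution from an $\epsilon$-far Ising model with bounded weights on an unknown matching takes $\Omega(n/\epsilon^2)$ samples. Distinguishing it from an $\epsilon$-far product distribution with nearly uniform marginals takes $\Omega(\sqrt n/\epsilon^2)$ samples.

\begin{theorem}[Two-Sample Testing for \textbf{Ising Models}]\label{thm:main}
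There is an absolute constant $C$ with the following property. Let $P$ and $Q$ be {\em unknown} Ising models whose edges lie in $G$, and let
$$m=\Big\lceil(\beta e^B)^C\Big(\frac{\sqrt N}{\epsilon^2}+d\,e^{C\sqrt{\ln n\ln\ln n}}\Big)\Big\rceil.$$
If both models are $(\beta,B,\frac1{200m})$-regular, then $3m$ samples from each suffice to test $P$ and $Q$ at accuracy $\epsilon$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:estimate} gives estimates of $\theta^P$ and $\theta^Q$ with directional error $\sigma=\Gamma^{O(1)}/\sqrt m$. With $F=2N$, we have $\sigma\sqrt{F/m}\le\Gamma^{O(1)}\sqrt N/m\le\epsilon^2/C_1$ when $C$ is large. Apply Theorem~\ref{thm:reduction}.
\end{proof}

When nothing is known about the graphs, we take $G$ complete, so that $d=n$ and $N=n^2$. The {\em width} of an Ising model is $\max_u(|h_u|+\sum_v|J_{uv}|)$.

\begin{corollary}[\textbf{Bounded Width}]\label{cor:width}
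Two unknown Ising models of width at most $\lambda$, where $\lambda\ge1$, on {\em unknown and possibly different} graphs, can be tested at accuracy $\epsilon$ from
$$e^{O(\lambda)}\Big(\frac n{\epsilon^2}+n^{1+o(1)}\Big)$$
samples. For fixed $\lambda$ this is optimal up to a factor $n^{o(1)}$, and up to a constant factor when $\epsilon\le n^{-\Omega(1)}$.
\end{corollary}

\begin{proof}
The operator norm of a symmetric matrix is at most its largest absolute row sum. So these models are $(\lambda,\lambda,0)$-regular.
\end{proof}

In the SK model at inverse temperature $\beta_0$, the interactions $J_{uv}$, $u<v$, are independent $\mathcal N(0,\beta_0^2/n)$ variables. We allow any deterministic external field with $|h_u|\le\beta_0$.

\begin{corollary}[\textbf{Spin Glasses}]\label{cor:sk}
Fix any $\beta_0>0$. Let $P$ and $Q$ be SK models at inverse temperature at most $\beta_0$, whose two interaction matrices may be coupled arbitrarily. With probability $1-o(1)$ over these matrices, the algorithm of Theorem~\ref{thm:main} tests $P$ and $Q$ at accuracy $\epsilon$ from $(n/\epsilon^2)^{1+o(1)}$ samples.
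\end{corollary}

\begin{proof}
We check that each model is regular. The standard bound for Gaussian matrices gives $\|J\|_{\rm op}\le3\beta_0$ with probability $1-o(1)$, so we take $\beta=\max(1,3\beta_0)$.

For the local fields we follow~\cite{CK25}. Let $P^{-u}$ be the Ising model obtained by deleting spin $u$. It is independent of the $u$-th row of $J$. Summing out $x_u$ gives
$$P(x_{-u})=\frac{P^{-u}(x_{-u})\cosh b_u(x)}{\E_{P^{-u}}\cosh b_u}\le P^{-u}(x_{-u})\,e^{|b_u(x)|}.$$
For fixed $x$, the field $b_u(x)$ is Gaussian with mean $h_u$ and variance at most $\beta_0^2$. So, for $s>0$,
$$\E_J\Pr_P\big[\max_u|b_u|>B\big]\le2n\exp\Big(-sB+(s+1)\beta_0+\tfrac12(s+1)^2\beta_0^2\Big).$$
Take $s=\sqrt{\ln(n/\epsilon)}$ and $B=C'(1+\beta_0^2)s$, with $C'$ a large constant. The right side is then at most $(\epsilon/n)^5$. By Markov's inequality, the model is $(\beta,B,(\epsilon/n)^4)$-regular with probability $1-o(1)$.

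With these values, the sample size in Theorem~\ref{thm:main} is $m=(n/\epsilon^2)^{1+o(1)}$. Hence $(\epsilon/n)^4\le1/(200m)$ for large $n$, as required.
\end{proof}

Finally, when degrees are bounded, each neighborhood configuration is observed many times. Directional estimates are then much easier to obtain, and we can allow general alphabets and potentials.

\begin{theorem}[Two-Sample Testing for \textbf{Markov Random Fields}]\label{thm:mrf}
Let $P$ and $Q$ be {\em unknown} positive Markov random fields on $\Sigma^n$ with respect to a known graph of maximum degree $\Delta$. Suppose that all conditional probabilities $P(x_u\mid x_{-u})$ and $Q(x_u\mid x_{-u})$ are at least $\gamma>0$. Then $O_{\Delta,\gamma}(\sqrt n/\epsilon^2)$ samples suffice to test $P$ and $Q$ at accuracy $\epsilon$. The dependence on $n$ and $\epsilon$ is optimal.
\end{theorem}

\begin{proof}
Constants in this proof depend on $\Delta$ and $\gamma$; note that $|\Sigma|\le1/\gamma$. For a node $u$, a configuration $z$ of its neighbors, and a symbol $a$, let $\theta_{u,z,a}=\ln P(x_u=a\mid z)$. Fix a configuration $x^0$, and change it into $x$ one coordinate at a time. Each change multiplies the probability by a ratio of two such conditional probabilities. So $\ln P(x)-\ln P(x^0)=\ip{\theta}{\phi(x)}$, where $\phi$ does not depend on $P$ and $\|\phi(x)\|^2\le2n$.

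Color the graph properly with $\Delta+1$ colors, and draw $m$ samples for each color, where $m$ is a large constant times $\sqrt n/\epsilon^2$. Among the samples for the color of $u$, suppose that $k$ show $z$ on the neighbors of $u$, and that $S$ of these have $x_u=a$. Set
$$\hat\theta_{u,z,a}=-\sum_{j=S+1}^k\frac1j.$$
Each $z$ has probability at least $\gamma^\Delta$. So, with probability at least $0.99$, all the counts $k$ are at least $\gamma^\Delta m/2$.

In each batch, condition on the variables outside its color class, and assume that this lower bound on the counts holds. The estimates for different pairs $(u,z)$ are then independent, and $S\sim{\rm Bin}(k,\pi)$ with $\pi=P(a\mid z)\ge\gamma$. Let $S'\sim{\rm Bin}(k-1,\pi)$. The derivative of $\E\hat\theta_{u,z,a}$ in $\pi$ is $k\,\E[1/(S'+1)]=(1-(1-\pi)^k)/\pi$, and the expectation vanishes at $\pi=1$. So it differs from $\ln\pi$ by at most $(1-\gamma)^k/\gamma$. By the Efron--Stein inequality, the variance is at most $k\pi\,\E[(S'+1)^{-2}]\le2/(k\pi)$.

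Thus the conditional covariance of $\hat\theta$ is block diagonal with norm $O(1/m)$, and its bias has length $\sqrt n\,e^{-\Omega(m)}\le1/\sqrt m$. The directional error is therefore $O(1/\sqrt m)$. The same holds for $Q$, and Theorem~\ref{thm:reduction} applies with $F=2n$. Optimality follows from the lower bound for product distributions.
\end{proof}

\end{document}
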